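# Second-order necessary conditions for discrete inclusions via stable bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem for a discrete inclusion in $\mathbf R^n$ with closed graphs and closed end point constraints. Each constraint set is approximated separately by a positively homogeneous function, defined through the stable bridges of differential game theory. Such approximations yield a Fritz John rule, which has a second-order form for $C^2$ costs. Under a positivity condition they also yield first- and second-order Dini conditions for locally Lipschitz costs. For solutions of the variational inclusions, this condition is strictly weaker than the absence of abnormal multipliers in the directional limiting normal cones, and it can hold when directional metric subregularity fails. A converse theorem shows that, in the second-order rule, the class of approximations allowed for the initial set cannot be enlarged.

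**Keywords:** discrete inclusion, necessary optimality conditions, constraint qualification, stable bridge.

**2020 Mathematics Subject Classification:** 49K21, 49J53, 93C55.

## 1. Introduction

Let $F_i:\mathbf R^n\to\mathcal P(\mathbf R^n)$, $X_0,X_N\subset\mathbf R^n$ and $g:\mathbf R^n\to\mathbf R$. The problem treated here is

$$\text{minimize}\quad g(x_N)\tag{1.1}$$

subject to

$$x_i\in F_i(x_{i-1}),\quad i=1,\dots,N,\qquad x_0\in X_0,\tag{1.2}$$

$$x_N\in X_N.\tag{1.3}$$

For Lipschitz $F_i$ and locally Lipschitz $g$, Cernea [7, Theorem 3.4] gave first- and second-order conditions in terms of lower Dini derivatives and quasitangent variational inclusions. His constraint qualification uses Clarke's cones for the graphs of the $F_i$ and for $X_N$, and any closed convex subcone $C_0$ of the quasitangent cone for $X_0$. The theorem is true if the values are closed and $C_0$ lies in Clarke's cone (Corollary 3.5), but not for every $C_0$ (Example 3.7). This raises the question of what may replace Clarke's cones.

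Two answers are known. The first uses limiting normals. Second-order necessary conditions for nonconvex constraint sets hold under directional metric subregularity ([12], see also [2, 3, 15]). This is a property of the whole constraint system. Its standard test in terms of the separate constraints is the absence of abnormal multipliers in the directional limiting normal cones [11]. The second answer uses continuously parametrized cones, such as derived cones [8]. Bressan [5] showed that the two kinds of cones cannot be mixed in general.

We extend the first answer. Rather than restricting all the normals to a set near the reference point, we ask that the set can be reached in an auxiliary differential game. The Hamiltonian of the game then acts both as normal cone and as curvature term. For closed constraint sets, with no Lipschitz or convexity assumption on the $F_i$, we obtain:

- a multiplier rule with no constraint qualification (Theorem 3.3);
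- the conclusions of [7] under a qualification strictly weaker than the test of [11] (Theorem 3.4, Corollary 3.5, Example 3.8);
- a converse: the second-order rule fails for some problem as soon as any further Hamiltonian is admitted for $X_0$ (Theorem 3.6).

The new qualification covers a semialgebraic problem that is not directionally subregular. It also covers a totally disconnected initial set, for which both known methods give nothing. We do not claim to contain the results based on derived cones or the conditions for abnormal problems in [1].

The tools are borrowed. Stable bridges and the theorem of the alternative are due to Krasovskii and Subbotin [14]; for a description by proximal normals see [6]. We prove the versions we need by doubling of variables and Perron's method (cf. [10]). The covering property in Proposition 2.7 and the Cantor set in Example 3.8 are modelled on the blenders of Bonatti and Díaz [4]. What is new, to our knowledge, is the use of bridges as tangent approximations, together with the resulting optimality conditions and their converse.

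Section 2 develops the approximations, and Section 3 applies them to (1.1)–(1.3).

## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball, $d(z,S)$ for the distance, $\sigma_K$ for the support function and $C^-$ for the negative dual cone. Lipschitz constants are taken positive. For a closed set $S$ and $z\in S$, Clarke's tangent cone is denoted by $C_zS$, and

$$Q_zS=\{u;\ d(z+tu,S)=o(t)\},\qquad Q^2_{(z,u)}S=\{w;\ d(z+tu+t^2w,S)=o(t^2)\}$$

as $t\to0+$. For locally Lipschitz $g$, the Dini derivatives of [7] reduce to

$$D_\uparrow g(z;u)=\liminf_{t\to0+}\frac{g(z+tu)-g(z)}t,$$

$$D^2_\uparrow g(z,u;w)=\liminf_{t\to0+}\frac{g(z+tu+t^2w)-g(z)-tD_\uparrow g(z;u)}{t^2}.$$

A vector $p$ is a *proximal normal* to $S$ at $z$ if $\langle p,z'-z\rangle\le C|z'-z|^2$ for some $C$ and all $z'\in S$ near $z$. Equivalently, $z$ is the only nearest point of $S$ to $z+\varepsilon p$ for small $\varepsilon>0$. If a function with Lipschitz gradient has a local minimum on $S$ at $z$, then minus its gradient is a proximal normal there.

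For $u\in Q_zS$, the *directional limiting normal cone* $N_S(z;u)$ consists of the limits of proximal normals at points $z+t_ku_k\in S$, where $t_k\to0+$ and $u_k\to u$. It is a closed subcone of $(C_zS)^-$. If $S$ is the graph of an $\ell$-Lipschitz map with closed values, each proximal or limiting normal $(q,-p)$ satisfies $|q|\le\ell|p|$. See [12, 16] for these facts.

For a subset $W$ of the strip $[0,1]\times\mathbf R^d$, put $W(\tau)=\{w;\ (\tau,w)\in W\}$.

**Definition 2.1.** A *Hamiltonian* is a Lipschitz function $H:\mathbf R^d\to\mathbf R$ that is positively homogeneous of degree one. A closed set $W\subset[0,1]\times\mathbf R^d$ is *$H$-stable* if

$$\theta+H(p)\le0\tag{2.1}$$

for every proximal normal $(\theta,p)$ to $W$ at a point with $\tau<1$. It is an *$H$-bridge to $S$* if, in addition, $0\in W(0)$ and $W(1)\subset S$.

The case to keep in mind is $H=\sigma_K-\delta|\cdot|$. An opponent moves a point with velocities in $K$, and corrections of speed at most $\delta$ must bring it to $S$ at time $1$.

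**Lemma 2.2.** (a) *The closure of any union of $H$-stable sets is $H$-stable. So is the intersection of a decreasing sequence of them.*

(b) *Let $W$ be closed. Suppose that for every $(\tau,w)\in W$ with $\tau<1$ and every $p$ there is $c$ such that $\langle p,c\rangle\ge H(p)$ and $(\tau+h,w+hc)\in W$ for small $h>0$. Then $W$ is $H$-stable.*

(c) *Let $W$ be $H$-stable, where $H\ge\langle\cdot,c\rangle-M|\cdot|$ and $M>0$. If $w_0\in W(\tau_0)$ and $\tau_0\le\tau_1\le1$, then*

$$d\big(w_0+(\tau_1-\tau_0)c,\,W(\tau_1)\big)\le M(\tau_1-\tau_0).$$

**Proof.** (a) Let $\nu$ be a proximal normal to the resulting set $W$ at a point $\zeta$ with $\tau<1$. Take $\varepsilon>0$ such that $\zeta$ is the only nearest point to $\zeta+\varepsilon\nu$. In both cases the family has members $W_k$ with $d(\zeta,W_k)\to0$ whose upper limit lies in $W$. Nearest points $\zeta_k\in W_k$ to $\zeta+\varepsilon\nu$ therefore tend to $\zeta$. The proximal normals $(\zeta+\varepsilon\nu-\zeta_k)/\varepsilon$ tend to $\nu$, and (2.1) passes to the limit.

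(b) A proximal normal $(\theta,p)$ satisfies $\theta+\langle p,c\rangle\le0$.

(c) Let $D$ be the squared distance to the convex cone

$$\{(\tau,w);\ |w-w_0-(\tau-\tau_0)c|\le M(\tau-\tau_0)\}.$$

Its gradient $(a,q)$ is Lipschitz and satisfies $a+\langle q,c\rangle+M|q|\le0$. For $\varepsilon>0$, the function $D-\varepsilon\tau$ is coercive on $W\cap\{\tau\le\tau_1\}$ and attains its minimum there. At a minimizer with $\tau<\tau_1$, the vector $(\varepsilon-a,-q)$ would be a proximal normal with $\varepsilon-a+H(-q)\ge\varepsilon$, contrary to (2.1). So the minimizer has $\tau=\tau_1$, and comparison with $(\tau_0,w_0)$ gives $D\le\varepsilon$ there. Let $\varepsilon\to0$. ∎

If $H$ is $M$-Lipschitz, (b) shows that the subsets of the strip

$$\{|w-z|\le a+M\tau\},\qquad\{|w|\ge a-M\tau\}\tag{2.2}$$

are $H$-stable for all $z\in\mathbf R^d$ and $a\in\mathbf R$.

**Lemma 2.3.** *For finitely many indices $j$, let $W_j$ be an $H_j$-bridge to a closed set $S_j\subset\mathbf R^{d_j}$. Let $E$ be a subspace of $\prod_j\mathbf R^{d_j}$. If $H(p)=\sum_jH_j(p_j)$ is $M$-Lipschitz and nonnegative on $E^\perp$, then $\prod_jS_j$ meets $E\cap MB$.*

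**Proof.** Write $w=w_E+w_\perp$ for the orthogonal decomposition, and put

$$\psi(\tau,w)=d(w,E\cap M\tau B)^2=|w_\perp|^2+(|w_E|-M\tau)_+^2 .$$

If the assertion is false, there is $\varepsilon>0$ such that $\psi(1,\cdot)>\varepsilon$ on $\prod_jS_j$. For $\kappa>0$, minimize

$$\psi(\tau,w)-\varepsilon\tau+\kappa\sum_j(\tau_j-\tau)^2$$

over $\tau\in[0,1]$ and $(\tau_j,w_j)\in W_j$. The minimum is attained by coercivity, and it is at most $0$. At a minimizer, therefore, $\psi\le\varepsilon$, $(\tau_j-\tau)^2\le\varepsilon/\kappa$, and $w$ is bounded independently of $\kappa$.

If one of the times were equal to $1$ for arbitrarily large $\kappa$, a cluster point would give $w\in\prod_jW_j(1)$ with $\psi(1,w)\le\varepsilon$. This is impossible, so we can fix $\kappa$ such that all the times are less than $1$.

Put $\theta_j=2\kappa(\tau-\tau_j)$ and $p=-\nabla_w\psi$. Then $(\theta_j,p_j)$ is a proximal normal to $W_j$. The right derivative of the minimized function in $\tau$ is nonnegative, which means that $\sum_j\theta_j\ge\varepsilon+M|p_E|$. By (2.1),

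$$0\ge\sum_j\theta_j+H(p)\ge\varepsilon+M|p_E|+H(p_\perp)-M|p_E|\ge\varepsilon,$$

a contradiction. ∎

The next lemma is a form of the alternative of [14]. Put $H^*(p)=-H(-p)$.

**Lemma 2.4.** *Let $S$ be closed and let $H$ be an $M$-Lipschitz Hamiltonian. Exactly one of the following holds:*

(i) *there is an $H$-bridge to $S$;*

(ii) *there is an $H^*$-bridge to a compact set $Y\subset(M+1)B$ disjoint from $S$.*

*Moreover,* (i) *holds whenever there is an $H$-bridge to $S'=S\cup\{|w|\ge M+1\}$.*

**Proof.** Apply Lemma 2.3 with $E$ the diagonal of $\mathbf R^d\times\mathbf R^d$ and the Lipschitz constant $\sqrt2M$. It gives:

$$\text{closed sets reached by an }H\text{-bridge and an }H^*\text{-bridge meet in }MB.\tag{2.3}$$

Thus (i) and (ii) exclude each other.

Suppose that (i) fails. For $\eta>0$, let $W_\eta$ be the closure of the union of all $H$-stable sets $W$ with $W(1)\subset S+\eta B$. By Lemma 2.2(c), all these sets lie in $\{d(w,S)\le\eta+M(1-\tau)\}$. By Lemma 2.2(a), $W_\eta$ is therefore the largest of them. The set $\bigcap_kW_{1/k}$ is $H$-stable and its final section lies in $S$. Hence $(0,0)\notin W_\eta$ for some $\eta$, which we fix.

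Let $V$ be the closure of the complement of $W_\eta$ in the strip. Then $(0,0)\in V$. For $z\in S$, the set $\{|w-z|\le\eta-M(1-\tau)\}$ lies in $W_\eta$ by (2.2). So $V(1)\cap S=\emptyset$.

We claim that $V$ is $H^*$-stable. Otherwise there is a proximal normal $(\theta,p)$ to $V$, at a point $\zeta$ with $\tau<1$, such that $-\theta+H(-p)<0$. Take a closed ball with centre $\zeta+\varepsilon(\theta,p)$ that meets $V$ only at $\zeta$. Enlarge its radius slightly, and let $U$ be the intersection of the larger ball with the strip.

The points of $U\setminus W_\eta$ belong to $V$, so they are as close to $\zeta$ as we wish. At these points $\tau<1$, and the outward radial vector satisfies (2.1). Every normal to the convex set $U$ at such a point is a nonnegative combination of the radial vector and $(-1,0)$, so it also satisfies (2.1). At a point of $W_\eta$, a proximal normal to $W_\eta\cup U$ is a proximal normal to $W_\eta$. Thus $W_\eta\cup U$ is $H$-stable, with the same final section as $W_\eta$. Maximality gives $U\subset W_\eta$. This is impossible, because $U$ is a neighbourhood of $\zeta\in V$ in the strip. The claim follows.

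We have found an $H^*$-bridge to a closed set disjoint from $S$. By (2.3), there is no $H$-bridge to $S'$, which proves the last assertion. The same construction, applied to $S'$, gives (ii). ∎

**Definition 2.5.** Let $S\subset\mathbf R^d$ be closed, $z^k\in\mathbf R^d$, $s_k>0$, and put $S^k=(S-z^k)/s_k$. A Hamiltonian $H$ *approximates $S$ along $(z^k,s_k)$* if, for every $\delta>0$ and all large $k$, there is an $(H-\delta|\cdot|)$-bridge to $S^k$.

Limiting normals correspond to bridges that merely translate the set.

**Proposition 2.6.** *Let $a^k\in S^k$ and $a^k\to a$. Let $\mathcal N$ be a closed cone that contains every subsequential limit of proximal normals to $S$ at points $z^k+O(s_k)$. Then, for every $R\ge0$, the Hamiltonian $H(p)=\langle p,a\rangle+R\,d(p,\mathcal N)$ approximates $S$ along $(z^k,s_k)$.*

**Proof.** Fix $\delta>0$ and a Lipschitz constant $M$ of $H-\delta|\cdot|$. In the strip, put

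$$W=\{w+(1-\tau)a^k\in S^k\}\cup\{|w|\ge2M+1-M\tau\}.$$

The second set is stable by (2.2). Let $(\theta,p)$ be a proximal normal to $W$ at a point outside it with $\tau<1$. There $|w|\le2M+1$, the vector $p$ is a proximal normal to $S^k$ at $w+(1-\tau)a^k$, and $\theta+\langle p,a^k\rangle\le0$.

By the choice of $\mathcal N$ and compactness of the unit sphere, for large $k$ all such $p$ satisfy

$$\langle p,a-a^k\rangle+R\,d(p,\mathcal N)\le\delta|p|.$$

So $W$ is an $(H-\delta|\cdot|)$-bridge to $S^k\cup\{|w|\ge M+1\}$, and Lemma 2.4 applies. ∎

For support functions, Definition 2.5 has an elementary equivalent. Put $h_m=2^{-m-1}$ and $\tau_m=1-2^{-m}$.

**Proposition 2.7.** *Let $K$ be nonempty, compact and convex. Then $\sigma_K$ approximates $S$ along $(z^k,s_k)$ if and only if, for every $\delta>0$ and all large $k$, there are closed sets $Z_0,Z_1,\dots$ such that*

$$0\in Z_0,\qquad Z_m+h_mK\subset Z_{m+1}+\delta h_{m+1}B,\qquad\limsup_{m\to\infty}Z_m\subset S^k.\tag{2.4}$$

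*Here $\limsup Z_m$ is the set of subsequential limits of points $z_m\in Z_m$.*

**Proof.** Given (2.4), put $W(1)=S^k$ and

$$W(\tau)=Z_m+(\tau-\tau_m)K+\delta(\tau_{m+1}-\tau)B,\qquad\tau_m\le\tau<\tau_{m+1}.$$

By (2.4), $W$ is closed and contains $(0,0)$. Let $w=z+(\tau-\tau_m)c'+\delta(\tau_{m+1}-\tau)b$ be a point of $W(\tau)$, and let $c\in K$. By convexity, $w+h(c-\delta b)\in W(\tau+h)$ for small $h>0$. By Lemma 2.2(b), $W$ is a $(\sigma_K-\delta|\cdot|)$-bridge.

Conversely, let $W$ be a $(\sigma_K-\frac\delta2|\cdot|)$-bridge to $S^k$. Lemma 2.2(c), applied to each $c\in K$, gives (2.4) with $Z_m=W(\tau_m)$. ∎

**Remark 2.8.** (a) The set $\{(\tau,\tau c);\ 0\le\tau\le1,\ c\in K\}$ is a $\sigma_K$-bridge to $K$. Hence $\sigma_K$ approximates $S$ if $S^k$ contains compact convex sets $K^k$ with $\max_{c\in K}d(c,K^k)\to0$. For convex $S$ and $(z^k,s_k)=(z+t_ku,t_k^2)$, this applies to every nonempty compact convex $K\subset Q^2_{(z,u)}S$. It gives the curvature term of Kawasaki [13] and Cominetti [9].

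(b) Small overlapping copies of $K$ also suffice. Let $0\in K$ and $0<\rho_k\le\frac12$. Suppose that every point of $K$ lies within $\eta_k=o(\rho_k)$ of a point $z$ with $z+\rho_kK\subset S^k$. Then $\sigma_K$ approximates $S$. Indeed, choose $l$ with $2^{-l}\le\rho_k<2^{1-l}$, and put

$$Z_m=\tau_mK\quad(m<l),\qquad Z_m=\{z;\ z+2^{-m}K\subset S^k\}\quad(m\ge l).$$

The middle inclusion in (2.4) needs its error term only for $m=l-1$, and there $\eta_k\le\delta\rho_k/4\le\delta h_l$ for large $k$.

The following assumption is in force for the rest of the paper.

**Hypothesis 2.9.** *The sets $S_0=X_0$, $S_i=\operatorname{graph}F_i$ $(1\le i\le N)$ and $S_{N+1}=X_N$ are closed.*

## 3. The main results

For $x=(x_0,\dots,x_N)$, put $L_0x=x_0$, $L_ix=(x_{i-1},x_i)$ for $1\le i\le N$, and $L_{N+1}x=x_N$. The set of admissible trajectories is

$$\mathcal A=\{x;\ L_jx\in S_j,\ j=0,\dots,N+1\}.$$

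We say that $H_0,\dots,H_{N+1}$ *approximate the constraints along $(\xi^k,s_k)$* if each $H_j$ approximates $S_j$ along $(L_j\xi^k,s_k)$. For $p=(p_0,\dots,p_N)$ and $q\in\mathbf R^n$, put

$$\mathcal H(p,q)=H_0(-p_0)+\sum_{i=1}^NH_i(p_{i-1},-p_i)+H_{N+1}(p_N-q).$$

Our constraint qualification is

$$\mathcal H(p,0)>0\qquad\text{for all }p\ne0.\tag{CQ}$$

We begin with the admissible set and the reachable set.

**Theorem 3.1.** *If $H_0,\dots,H_{N+1}$ approximate the constraints along $(\xi^k,s_k)$ and satisfy* (CQ), *then $d(\xi^k,\mathcal A)=O(s_k)$.*

**Proof.** Let $E$ be the range of $L=(L_0,\dots,L_{N+1})$. Its orthogonal complement consists of the vectors

$$\big(-p_0,\ (p_0,-p_1),\ \dots,\ (p_{N-1},-p_N),\ p_N\big).$$

By (CQ) and homogeneity, the sum of the Hamiltonians $H_j-\delta|\cdot|$ is nonnegative on $E^\perp$ for some $\delta>0$. Let $M$ be a Lipschitz constant of this sum. For large $k$, Lemma 2.3 gives $w^k$ with $|w^k|\le|Lw^k|\le M$ and $L_jw^k\in(S_j-L_j\xi^k)/s_k$ for all $j$. Thus $\xi^k+s_kw^k\in\mathcal A$. ∎

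**Theorem 3.2.** *Let $H_j$ approximate $S_j$ along $(L_j\xi^k,s_k)$ for $j=0,\dots,N$. Let $H$ be a Hamiltonian on $\mathbf R^n$ such that*

$$H_0(-p_0)+\sum_{i=1}^NH_i(p_{i-1},-p_i)\ge H(-p_N)\qquad\text{for all }p,$$

*with strict inequality if $p\ne0$ and $p_N=0$. Then $H$ approximates the closure of the reachable set $\{x_N;\ x\text{ solves }(1.2)\}$ along $(\xi^k_N,s_k)$.*

**Proof.** Suppose not. For some $\delta>0$, put $H_{N+1}=(H-\delta|\cdot|)^*$. Along a subsequence, Lemma 2.4 then gives $H_{N+1}$-bridges to compact sets $Y^k$ disjoint from the rescaled reachable set. Since $H_{N+1}(p_N)=\delta|p_N|-H(-p_N)$, condition (CQ) holds. Repeat the proof of Theorem 3.1 with $Y^k$ in place of the rescaled target. It gives a solution of (1.2) that ends in $\xi_N^k+s_kY^k$, a contradiction. ∎

A *local solution* is a trajectory $\bar x\in\mathcal A$ that minimizes $g(x_N)$ among the admissible trajectories near $\bar x$. The next theorem needs no constraint qualification.

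**Theorem 3.3.** *Let $\bar x$ be a local solution of* (1.1)–(1.3). *Let $H_0,\dots,H_{N+1}$ approximate the constraints along $(\xi^k,s_k)$, where $\xi^k\to\bar x$ and $s_k\to0+$.*

(a) *Suppose that $g$ is lower semicontinuous and that $G$ approximates $\operatorname{epi}g$ along $((\xi_N^k,g(\bar x_N)),s_k)$. Then there is $(\alpha,p,q)\ne0$ with $\alpha\ge0$ and*

$$\mathcal H(p,q)+G(q,-\alpha)\le0.\tag{3.1}$$

(b) *Suppose that $g$ is $C^2$, $\xi^k=\bar x+t_ky$ with $t_k>0$, $s_k=t_k^2$ and $\langle\nabla g(\bar x_N),y_N\rangle\le0$. Then there is $(\alpha,p)\neq0$ with $\alpha\ge0$ and*

$$\frac\alpha2\,\langle\nabla^2g(\bar x_N)y_N,y_N\rangle\ \ge\ \mathcal H\big(p,\alpha\nabla g(\bar x_N)\big).\tag{3.2}$$

**Proof.** (a) Let $\Theta_\delta(\alpha,p,q)$ be the left side of (3.1) after $\delta|\cdot|$ has been subtracted from each Hamiltonian. If the assertion is false, there are $\delta,\eta>0$ such that $\Theta_\delta\ge\eta|(\alpha,p,q)|$ whenever $\alpha\ge0$.

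Let $R\ge\eta$ be a Lipschitz constant of $\Theta_\delta$, and let $I=[-R,-\eta]$. We have $\sigma_I(\alpha)=-\eta\alpha$ for $\alpha\ge0$ and $\sigma_I(\alpha)=R|\alpha|$ for $\alpha<0$. Hence

$$\Theta_\delta(\alpha,p,q)+\sigma_I(\alpha)\ge0\qquad\text{for all }\alpha\in\mathbf R\text{ and all }p,q.$$

This is the nonnegativity required in Lemma 2.3 for the subspace $E=\{(Lw,(w_N,\beta),\beta)\}$. Apply that lemma to the rescaled sets $S_j$, the rescaled epigraph and $I$, which has a $\sigma_I$-bridge by Remark 2.8(a). For large $k$ we obtain $x^k=\xi^k+O(s_k)$ in $\mathcal A$ with $g(x^k_N)\le g(\bar x_N)-\eta s_k$. Since $x^k\to\bar x$, this contradicts local optimality.

(b) Put $a=\nabla g(\bar x_N)$ and $b=\frac12\langle\nabla^2g(\bar x_N)y_N,y_N\rangle$, and fix $R>0$. By Taylor's formula, the rescaled epigraph contains $\{(w,\langle a,w\rangle+b+e_k);\ |w|\le R\}$ for some $e_k\to0$. By Remark 2.8(a), we may use part (a) with

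$$G(q,-\alpha)=R|q-\alpha a|-\alpha b.$$

Normalize the multipliers to unit length and let $R\to\infty$. A cluster point satisfies $q=\alpha a$, hence $(\alpha,p)\ne0$, and it satisfies (3.2). ∎

We turn to the conclusions of [7]. Call $y$ *qualified* if every sequence $t_k\to0+$ has a subsequence with the following property: for some positive $r_k=o(t_k)$, the constraints are approximated along $(\bar x+t_ky,r_k)$ by Hamiltonians satisfying (CQ). Call a pair $(y,v)$ *qualified* if the same holds along $(\bar x+t_ky+t_k^2v,r_k)$ with $r_k=o(t_k^2)$.

**Theorem 3.4.** *Let $g$ be locally Lipschitz and let $\bar x$ be a local solution of* (1.1)–(1.3). *Then*

$$D_\uparrow g(\bar x_N;y_N)\ge0\tag{3.3}$$

*for every qualified $y$. If $D_\uparrow g(\bar x_N;y_N)=0$ and $(y,v)$ is qualified, then*

$$D^2_\uparrow g(\bar x_N,y_N;v_N)\ge0.\tag{3.4}$$

**Proof.** Choose $t_k$ realizing the lower limit in question, and pass to the subsequence provided by the definition. Let $\xi^k$ be $\bar x+t_ky$ or $\bar x+t_ky+t_k^2v$, respectively. Theorem 3.1 gives admissible trajectories $\xi^k+O(r_k)$. By local optimality and the Lipschitz property, $g(\xi_N^k)\ge g(\bar x_N)-O(r_k)$. Divide by $t_k$ or $t_k^2$ and pass to the limit. ∎

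The variational inclusions of [7], with their end point constraints, are

$$L_jy\in Q_{L_j\bar x}S_j,\qquad j=0,\dots,N+1,\tag{3.5}$$

$$L_jv\in Q^2_{(L_j\bar x,L_jy)}S_j,\qquad j=0,\dots,N+1.\tag{3.6}$$

The next corollary places the known criteria within Theorem 3.4.

**Corollary 3.5.** *Let $\bar x\in\mathcal A$, let $y$ solve* (3.5), *and consider the adjoint system*

$$-p_0\in\mathcal N_0,\qquad(p_{i-1},-p_i)\in\mathcal N_i\quad(1\le i\le N),\qquad p_N\in\mathcal N_{N+1}.\tag{3.7}$$

*Under either of the following assumptions, $y$ is qualified, and so is $(y,v)$ for every solution $v$ of* (3.6).

(a) *With $\mathcal N_j=N_{S_j}(L_j\bar x;L_jy)$, system* (3.7) *has only the zero solution. This is the test of* [11].

(b) *The $F_i$ are Lipschitz and, with $\mathcal N_j=(C_{L_j\bar x}S_j)^-$, every solution of* (3.7) *has $p_N=0$. This follows from the hypotheses of* [7, Theorem 3.4] *when $C_0\subset C_{\bar x_0}X_0$.*

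**Proof.** (a) With $\xi^k$ as in the preceding proof, $e_k=\max_jd(L_j\xi^k,S_j)$ is $o(t_k)$, respectively $o(t_k^2)$. Choose $r_k>0$ with $e_k=o(r_k)$ and $r_k=o(t_k)$, respectively $r_k=o(t_k^2)$. Points $L_j\xi^k+O(r_k)$ have the form $L_j\bar x+t_k(L_jy+o(1))$. By Proposition 2.6, the Hamiltonians $H_j=d(\cdot,\mathcal N_j)$ approximate the constraints along $(\xi^k,r_k)$. For them, (CQ) is exactly assumption (a).

(b) A solution of (3.7) for the cones in (a) is also a solution for the cones in (b), so $p_N=0$. The estimate $|p_{i-1}|\le\ell|p_i|$ then gives $p=0$. Thus (a) holds. ∎

We now show that Definition 2.5 cannot be relaxed in Theorem 3.3(b), even for the initial set alone.

**Theorem 3.6.** *Let $X_0$ be closed, $\bar x_0\in X_0$, $y_0\ne0$ and $t_k\to0+$. For a Hamiltonian $H_0$ on $\mathbf R^n$, the following are equivalent.*

(i) *$H_0$ approximates $X_0$ along $(\bar x_0+t_ky_0,t_k^2)$.*

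(ii) *Along every subsequence of $(t_k)$, the conclusion of Theorem* 3.3(b) *holds with these $X_0,\bar x_0,y_0,H_0$, for every choice of the other data that satisfies the remaining hypotheses of that theorem.*

*If* (i) *fails, then* (ii) *fails for a problem with $N=1$, $F_1(x)=\{x\}$, a compact target and a quadratic cost.*

**Proof.** Property (i) passes to subsequences, so it implies (ii) by Theorem 3.3.

Suppose that (i) fails, and put $z^k=\bar x_0+t_ky_0$. For some $\delta>0$ and along a subsequence, there is no $(H_0-\delta|\cdot|)$-bridge to $(X_0-z^k)/t_k^2$. Put

$$H_2(p)=\delta|p|-H_0(-p).$$

Lemma 2.4 gives $H_2$-bridges to uniformly bounded compact sets $Y^k$ such that $z^k+t_k^2Y^k$ misses $X_0$. The set

$$X_1=\{\bar x_0\}\cup\bigcup_k(z^k+t_k^2Y^k)$$

is compact, it is approximated by $H_2$ along this subsequence, and $X_0\cap X_1=\{\bar x_0\}$.

Take $N=1$, $F_1(x)=\{x\}$, $y=(y_0,y_0)$ and $g(x)=-|x-\bar x_0|^2$. The only admissible trajectory is $\bar x=(\bar x_0,\bar x_0)$, so it is optimal. Let $M$ be a Lipschitz constant of $H_0$. By Remark 2.8(a), $H_1(p,p')=(M+1)|p+p'|$ approximates the graph of $F_1$. Then

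$$\mathcal H(p,0)\ge|p_0-p_1|+\delta|p_1|.$$

Inequality (3.2) reads $-\alpha|y_0|^2\ge\mathcal H(p,0)$. With $\alpha\ge0$ it forces $(\alpha,p)=0$, so (ii) fails. ∎

In particular, by Proposition 2.7, the compact convex sets whose support functions may stand for $X_0$ in this rule are exactly those with the covering property (2.4). Quasitangency alone is not enough, even when the other constraints are linear.

**Example 3.7.** Let $n=2$, $N=1$, $F_1(x)=\{x\}$ and

$$X_0=\{(a,c);\ |a|\ge|c|^3\},\qquad X_1=\{0\}\times\mathbf R,\qquad g(a,c)=-c.$$

Only the zero trajectory is admissible. Since $Q_0X_0=\mathbf R^2$, the qualification of [7, Theorem 3.4] holds with $C_0=\mathbf R^2$. However, $y_0=y_1=(0,1)$ solves (3.5), and $D_\uparrow g(0;y_1)=-1$. So that theorem needs a restriction on $C_0$.

The last example shows that Theorem 3.4 goes strictly beyond Corollary 3.5.

**Example 3.8.** Let $n=3$, $N=1$, $F_1(x)=\{x\}$, $g(a,b,c)=-c^2$ and

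$$X_1=\{(a,b,c);\ a=\varphi(b,c)\},$$

where $\varphi$ is any $\ell$-Lipschitz function with $\varphi(0,c)=O(|c|^3)$. Let $e_1,e_2,e_3$ be the standard basis, $\bar x=0$, $y=(e_3,e_3)$ and $v=0$. Given $t_k\to0+$, let $r_k$ be the power of $2$ in $[t_k^{5/2},2t_k^{5/2})$. Put $K=[-1,1]e_1$.

For both initial sets below, $y$ and $v$ solve (3.5) and (3.6), and we show that $\sigma_K$ approximates $X_0$ along $(t_ke_3,r_k)$. Proposition 2.6 applies to $X_1$ with $\mathcal N=\{(a,b,c);\ |(b,c)|\le\ell|a|\}$, and Remark 2.8(a) applies to the graph of $F_1$. This gives

$$\mathcal H(p,0)=|\langle p_0,e_1\rangle|+|p_0-p_1|+d(p_1,\mathcal N),$$

which is positive for $p\ne0$. So $(y,0)$ is qualified. Since $D_\uparrow g(0;e_3)=0$ and $D^2_\uparrow g(0,e_3;0)=-1$, Theorem 3.4 shows that $\bar x$ is not a local solution, whatever $\varphi$ is.

(a) *Two overlapping sheets.* Let

$$X_0=\{(a,0,c);\ a\le c^3\}\cup\{(a,c^4,c);\ a\ge-c^3\}.$$

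Remark 2.8(b) applies with $\rho_k=t_k^3/r_k$ and $\eta_k=t_k^4/r_k$. One uses the first sheet for the points $ae_1\in K$ with $a\le0$, and the second for those with $a\ge0$.

Now take $\varphi=c^3+c^5$, so that all the data are semialgebraic. For $c>0$, the vector $(1,0,-3c^2)$ is a proximal normal to $X_0$ at $(c^3,0,c)$. Hence $p_0=p_1=-e_1$ solves (3.7) with the directional limiting cones, and the test of [11] fails.

The same point $(c^3,0,c)$ lies within $c^5$ of $X_1$. For small $c>0$ its distance to $X_0\cap X_1$ is at least $c^4/16$, because the first sheet meets $X_1$ only where the third coordinate is nonpositive. So no estimate $d(x,\mathcal A)\le\kappa\sum_jd(L_jx,S_j)$ holds in a directional neighbourhood of $y$. That is, metric subregularity in the direction $y$ fails.

(b) *A totally disconnected initial set.* Let $X_0=\Gamma\times D$, where

$$\Gamma=\Big\{\sum_{j\ge0}\varepsilon_j(2^{-j},16^{-j});\ \varepsilon_j\in\{-1,0,1\}\Big\},\qquad D=\{0\}\cup\{j^{-1/4};\ j\ge1\}.$$

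The second coordinate determines the digits, so $\Gamma$ is a Cantor set. Choose $c_k\in D$ with $c_k-t_k=O(t_k^5)$, and put $\gamma_k=(c_k-t_k)/r_k$, so that $\gamma_k\to0$. Let $Z_0=K$ and, for $m\ge1$,

$$Z_m=\Big\{\sum_{j<m}\varepsilon_j(2^{-j},\,r_k^316^{-j},\,0);\ \varepsilon_j\in\{-1,0,1\}\Big\}+2^{-m}K+\gamma_ke_3 .$$

For large $k$, $r_k$ is a negative power of $2$, so $\limsup_m Z_m\subset(X_0-t_ke_3)/r_k$. The segment $2^{-m}K+h_mK=3h_mK$ is the union of the three segments $\varepsilon2^{-m}e_1+2^{-m-1}K$, $\varepsilon\in\{-1,0,1\}$. Hence $Z_m+h_mK$ lies within $r_k^316^{-m}$ of $Z_{m+1}$, with an additional error $|\gamma_k|$ when $m=0$. Thus (2.4) holds for every $\delta>0$ and all large $k$.

Here $X_0$ contains no nonconstant arc, so continuously parametrized cones are trivial. Moreover, each point of $X_0$ has arbitrarily small compact, relatively open neighbourhoods. Maximizing a linear form over them shows that $N_{X_0}(0;e_3)=\mathbf R^3$. So limiting normals place no restriction on $p_0$.

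**Remark 3.9.** The proofs of Theorems 3.1 and 3.4 work for any representation $\mathcal A=L^{-1}(\prod_jS_j)$ with closed $S_j$ and injective linear $L$. Condition (CQ) then asks that $\sum_jH_j$ be positive on $\ker L^*\setminus\{0\}$. Constraints may therefore be merged before they are approximated. If all are merged, (CQ) is void, and by Proposition 2.6 it suffices to have $d(\xi^k,\mathcal A)=o(r_k)$. Directional metric subregularity supplies this for solutions of (3.5) and (3.6). In this way one recovers the known primal conditions under that hypothesis (cf. [12]).
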